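# The Price of Refitting: Lower Bounds for Link Estimation in Fused Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity surrogates are often fitted in two steps: a Gaussian process is trained on cheap data, and the expensive data are regressed on its posterior mean. Lu et al. (2026) build a bandit algorithm on a logarithmic confidence radius for the resulting link estimate, and leave its proof open for adaptive designs. We show that no such radius exists in general. For Matérn kernels of smoothness $a$ (low fidelity) and $b$ (residual) in dimension $d$, a polylogarithmic radius is valid for all policies if and only if $a\ge b+d/2$. Below this threshold, one round of feedback makes the estimate inconsistent, although the model is correct and the information matrix is well conditioned and diverges. For $a=b$ and $n$ queries per fidelity, the best squared radius is $n^{d/(2a+d)}$, up to one logarithmic factor. The logarithmic radius also fails for the squared exponential kernel when $d\ge2$. Finally, we give a computable replacement that holds for every kernel and policy.

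## 1 Introduction

Engineers who optimize an expensive experiment usually also have a cheap simulator or sensor. To use it, they must learn how the cheap response is linked to the expensive one. A common procedure fits the cheap response first and then treats the fitted function as a regressor. In sequential optimization, this regressor is refitted whenever new cheap data arrive.

Lu et al. (2026) turn this procedure into a bandit algorithm, FGP-UCB. Its exploration bonus rests on their Lemma 3.1, which gives the link estimate the logarithmic radius known from linear bandits. Their appendix treats fixed designs and notes that the refitted regressors of an adaptive design need a further argument.

The difficulty is that expensive observations influence where cheap ones are taken, and the cheap ones then change the regressors attached to earlier expensive observations. One might expect the effect to be small, since the link has only $d$ parameters and all the data are genuine.

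This paper shows that the effect can be as large as the signal. Our example is a simple refinement rule that replicates the cheap source more often where the expensive data have large leave-one-out residuals. Its design lies between two fixed designs on which the estimate is consistent, yet the estimate stays a constant distance from the truth. We also prove upper bounds that match the resulting lower bound on the radius.

Section 2 discusses earlier work, Section 3 gives the construction and the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Literature Survey

### 2.1 Two-Step Multi-Fidelity Surrogates

The autoregressive model is due to Kennedy and O'Hagan (2000). Han and Görtz (2012) and Le Gratiet and Garnier (2014) fit it level by level, and Baillie et al. (2025) compare decoupled and joint fitting for noisy, non-nested data. Keeping the expensive data out of the cheap model is an instance of modularization (Liu et al., 2009). The regret analyses of Kandasamy et al. (2019) and Lin et al. (2025) do not estimate a link.

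### 2.2 Inference under Adaptive Designs

Suppose each regressor is fixed before its response is observed. Then least squares is consistent whenever the information matrix diverges and is well conditioned (Lai and Wei, 1982), and a logarithmic radius is valid (Abbasi-Yadkori et al., 2011).

Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds in that setting, in response to a question of Vakili et al. (2021). Their bounds grow with the dimension or information gain of the unknown. For a parameter of fixed dimension, that setting permits only logarithmic inflation. We obtain polynomial inflation for a parameter of fixed dimension, even a scalar one.

It is classical that selection on a variable omitted from a model can cause bias (Rubin, 1976; Diggle et al., 2010). Our contribution is the size of this effect for refitted Gaussian process regressors, and the smoothness threshold at which it appears. Our upper bounds combine the method of mixtures with PAC-Bayesian change of measure (Seldin et al., 2012), in the spirit of Russo and Zou (2016).

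## 3 Methodology

### 3.1 Problem Statement

Let $\mathcal X=[0,1]^d$, and let $f_L\sim\mathcal{GP}(0,k_L)$ and $f_\delta\sim\mathcal{GP}(0,k_\delta)$ be independent with continuous paths. The fused model is
$$f_H(x)=(x^T\rho^*)f_L(x)+f_\delta(x),\qquad \|\rho^*\|\le1 .$$
Queries to $f_L$ and $f_H$ have independent Gaussian noise with variances $\sigma_L^2,\sigma_H^2>0$. The kernels and variances are known. A *policy* chooses each location and fidelity from past data. It makes at most $n_L$ low-fidelity and $n_H$ high-fidelity queries, where $n_L,n_H\ge1$.

A kernel has *smoothness* $\nu>0$ if $k(x,x')=\int e^{i\omega^T(x-x')}S(\omega)\,d\omega$ with $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. The Matérn-$\nu$ kernel is an example. Except in Theorems 3.3 and 3.4, $k_L$ has smoothness $a$ and $k_\delta$ has smoothness $b$. Define
$$N_L=n_L^{1/(2a+d)},\qquad N_H=n_H^{1/(2b+d)},\qquad N=\min\{N_L,N_H\},$$
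$$\gamma=d+2b-2a,\qquad \kappa=\min\{d,\gamma\}.$$
Roughly, $N$ is the highest frequency that both budgets can resolve.

### 3.2 Model Inference

Let $\Pi$ be the Gaussian process posterior computed from the low-fidelity data alone, and let $\hat\mu_L$ be its mean. Let $(X_H,Y_H)$ be the high-fidelity data, and put $Q=k_\delta(X_H,X_H)+\sigma_H^2I$. For a function $g$, let $F[g]$ be the matrix with rows $g(x_{H,i})x_{H,i}^T$. Write $F=F[\hat\mu_L]$ and $F^*=F[f_L]$. The estimator of Lu et al. is
$$\hat\rho=A^{-1}F^TQ^{-1}Y_H,\qquad A=F^TQ^{-1}F+\lambda I .$$

Put $\eta_H=Y_H-F^*\rho^*$ and $U=F^TQ^{-1}\eta_H$. Their Lemma 3.1 concerns
$$Z=\big\|\hat\rho-\rho^*-A^{-1}F^TQ^{-1}(F^*-F)\rho^*\big\|_A=\|U-\lambda\rho^*\|_{A^{-1}} .$$
It asserts that, with probability $1-\delta$,
$$Z\le\sigma_H\sqrt{\log\det(A/\lambda)+2\log(1/\delta)}+\sqrt\lambda. \tag{1}$$

We also use the posterior expected information, which is the type of matrix that appears in EM fitting:
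$$\bar A=\lambda I+\int F[g]^TQ^{-1}F[g]\,\Pi(dg)=A+X_H^T(Q^{-1}\circ\Sigma_H)X_H .$$
Here $\Sigma_H$ is the covariance of $\Pi$ at $X_H$, and $\circ$ is the entrywise product. Set $\bar Z=\|U-\lambda\rho^*\|_{\bar A^{-1}}$. Since $\bar A\succeq A$, we have $\bar Z\le Z$.

Fix $\delta\in(0,1)$. The *optimal radius* $\alpha=\alpha(n_L,n_H,\lambda)$ is the smallest number such that $\Pr(Z\le\alpha)\ge1-\delta$ for all policies and all $\|\rho^*\|\le1$. Define $\bar\alpha\le\alpha$ in the same way from $\bar Z$.

### 3.3 A Two-Round Refinement Policy

**Algorithm 1.** The parameters are an integer $J$ and numbers $\ell,v,w\in(0,1]$. Put $h=\ell/J$ and $M=J^d$, and let $x_1,\dots,x_M$ be the grid $\{h,2h,\dots,Jh\}^d$.

1. At each $x_i$, make $m_H=\lceil h^{-2b}\rceil$ high-fidelity queries and $m_0=\lceil\sigma_L^2h^{-2a}/v\rceil$ low-fidelity queries.
2. Let $Y\in\mathbb R^M$ be $h^{-b}$ times the vector of high-fidelity averages. Compute
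$$z=wPY,\qquad P=h^{2b}\big([k_\delta(x_i,x_j)]+\sigma_H^2m_H^{-1}I\big)^{-1}.$$
3. Raise the number of low-fidelity queries at $x_i$ to
$$m_i=\lceil\sigma_L^2h^{-2a}/V_i^\circ\rceil,\qquad V_i^\circ=\tfrac v2\big(1+e^{-z_i^2/2}\big).$$

The quantity $(PY)_i/P_{ii}$ is the leave-one-out residual of $Y_i$ under the residual process. The policy does not use $\rho^*$, and $m_0\le m_i\le2m_0$ always holds.

### 3.4 Link Function Estimation Error

**Theorem 3.1 (Inconsistency under Feedback).** *Let $a<b+d/2$, and fix $\lambda>0$ and $r_0\in(0,1]$. For large $N$, Algorithm 1 can be run within the budgets so that the following hold for every $\rho^*$ with $r_0\le\|\rho^*\|\le1$.*

*(i) There are constants $c,C>0$ such that, with probability tending to one as $N\to\infty$,*
$$\lambda_{\min}(A)\ge cN^\kappa,\qquad \lambda_{\max}(\bar A)\le C\lambda_{\min}(A),\qquad \|\hat\rho-\rho^*\|\ge c .$$

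*(ii) On each of the fixed designs $m_i\equiv m_0$ and $m_i\equiv2m_0$, we have $\|\hat\rho-\rho^*\|=O_P(N^{-\kappa/2})$.*

Appendix B gives the proof. The error is not caused by a shortage of data, because discarding the second round restores consistency. The same construction bounds the radius from below.

**Theorem 3.2 (Radius Lower Bound).** *Let $a<b+d/2$. There are $c,N_0>0$ such that, for all $N\ge N_0$ and all $\lambda>0$,*
$$\alpha^2\ge\bar\alpha^2\ge cN^\kappa .$$
*For fixed $\lambda$, the worst-case coverage probability of (1) tends to zero as $N\to\infty$.*

When $a\ge b$, the proof uses a fixed unit vector $\rho^*$. When $a<b$, it uses a link that shrinks with the budget. This is permitted because (1) is asserted over a ball.

The experiments of Lu et al. use the squared exponential kernel, which needs a different construction. It is given in Appendix C.

**Theorem 3.3 (Squared Exponential Kernel).** *Let $d\ge2$, fix $\lambda>0$, and let $k_L=k_\delta$ be a fixed squared exponential kernel. There is a sequence of finite two-round policies and links, indexed by $m$, such that $Z^2\ge cm$ and $\|A\|\le Cm^7$ with probability tending to one. Hence no radius polylogarithmic in $\det A$ is valid.*

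### 3.5 Radius Analysis

A valid bound is obtained by replacing $A$ with $\bar A$ and adding a term for the low-fidelity fit. Let $K_L$ be the kernel matrix of the low-fidelity inputs, and let $\|\cdot\|_k$ denote the reproducing kernel Hilbert space (RKHS) norm. Put
$$\Psi=\log\det(I+\sigma_L^{-2}K_L)+\|\hat\mu_L\|_{k_L}^2 .$$

**Theorem 3.4 (Radius for Refitted Regressors).** *For any kernels and any policy, with probability at least $1-\delta$, at all rounds simultaneously,*
$$\bar Z\le\sqrt{\Psi+\log\det(\bar A/\lambda)+2\log(1/\delta)}+\sqrt\lambda .$$

Appendix D gives the proof. The right-hand side is computable from the data. So is the factor in $Z^2\le\lambda_{\max}(A^{-1}\bar A)\bar Z^2$, which converts the result into a bound on $Z$.

**Theorem 3.5 (Radius Upper Bound).** *Let $a,b>0$ be arbitrary, $n=n_L+n_H$ and $\gamma_+=\max\{\gamma,0\}$. For each $\lambda_0>0$ there is a constant $C$ such that, for all budgets and all $\lambda\ge\lambda_0$,*
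$$\bar\alpha^2\le C\big(\lambda+\min\{N_L^d,N_H^{\gamma_+}\}\log n\big),\qquad \alpha^2\le\big(1+C\lambda^{-1}N_H^{\gamma_+}\log n\big)\bar\alpha^2 .$$

Appendix E gives the proof. Comparing the bounds leads to four conclusions.

1. **Exact threshold.** For fixed $\lambda$, the radius $\alpha$ is polylogarithmic in the budget if and only if $a\ge b+d/2$.

2. **Sharp rate.** Below the threshold and for fixed $\lambda$, we have $cN^\kappa\le\bar\alpha^2\le CN^\kappa\log n$ in two cases: when $a\le b$ and $N_L\le N_H$, and when $a\ge b$ and $N_H\le N_L$. These cases cover all large budgets if $a=b$. In the second case, the choice $\lambda=N^\kappa\log n$ gives the same bounds for $\inf_\lambda\alpha^2$.

3. **Identifiability.** If $a>b+d/2$, then each $x_jf_L$ lies in the RKHS of $k_\delta$ almost surely (Appendix E). By the Cameron–Martin theorem, all links then induce equivalent laws, and no estimator is consistent. Apart from the boundary $a=b+d/2$, Theorem 3.1 therefore covers every Matérn pair for which the link can be learned.

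4. **Consequence for FGP-UCB.** Algorithm 1 is not the query rule of FGP-UCB. With a fixed fidelity threshold and a nondecreasing exploration parameter $\beta_t\ge1$, that rule has $\bar Z^2=O_P(\beta_T^{d/(2a)}\log T)$ after $T$ rounds (Appendix E). For logarithmic $\beta_t$ this is polylogarithmic, because the rule makes only polylogarithmically many cheap queries.

## 4 Conclusion

Feedback between fidelities can make two-step link estimation inconsistent, and can force a polynomial confidence radius for a parameter of fixed dimension. For Matérn kernels, we located the threshold for a polylogarithmic radius exactly and determined the radius up to a logarithm in the regimes above.

We have not determined the rate for the remaining budget regimes or for the squared exponential kernel. When $a<b$, our matching upper bound uses $\bar A$, and we do not know whether it holds with $A$.

## Appendix A. Spectral Estimates

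In Lemmas A.1, A.2 and B.1, the constants $c,C$ depend only on $d$, the kernels and the noise variances. Limits are taken as $J\to\infty$ with $\ell$ and $v$ fixed, and "w.h.p." means with probability tending to one.

For a design $X$ with kernel matrix $K_X$ and any $t>0$, we use the ridge identity
$$\|y\|^2_{(K_X+tI)^{-1}}=\min_g\big\{\|g\|_k^2+t^{-1}\|y-g(X)\|^2\big\}. \tag{2}$$

Fix a smooth, compactly supported $\chi$ equal to one on $[0,1]^d$. Let $\psi(x)$ be either $1$ or $\theta^Tx/\ell$ with $\|\theta\|\le1$, and put $g_\omega(x)=\chi(x/\ell)\psi(x)e^{i\omega^Tx}$.

**Lemma A.1.** *If $k$ has smoothness $\nu$, then $\|g_\omega\|_k^2\le C\ell^d(\ell^{-1}+|\omega|)^{2\nu+d}$. For any design $X$ of at most $n$ points in $[0,\ell]^d$,*
$$\|g_\omega(X)\|^2_{(K_X+tI)^{-1}}\le\min\{\|g_\omega\|_k^2,\ dn/t\}.$$

*Proof.* Write $g_\omega(x)=\Xi(x/\ell)e^{i\omega^Tx}$. The Fourier transform $\hat\Xi$ decays rapidly, uniformly in $\theta$. The Fourier formula for the RKHS norm gives
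$$\|g_\omega\|_k^2\le C\ell^d\int|\hat\Xi(u)|^2(1+|\omega+u/\ell|)^{2\nu+d}\,du,$$
which proves the first claim. For the second, take $g=g_\omega$ and $g=0$ in (2). ∎

On the grid of Algorithm 1, for a unit vector $\theta$, define
$$K=h^{-2a}[k_L(x_i,x_j)],\qquad D_\theta=\operatorname{diag}(\theta^Tx_i/\ell),\qquad R_\theta=P^{1/2}D_\theta KD_\theta P^{1/2}.$$

**Lemma A.2.** *Let $\gamma>0$. For large $J$, uniformly in $\theta$:*

*(i) $K\succeq cI$, $P\preceq CI$, and $P_{ii}\ge c$ for all $i$.*

*(ii) $\|D_\theta\|^2\le d$ and $\operatorname{tr}D_\theta^2\ge M/16$.*

*(iii) $\operatorname{tr}R_\theta\le CM$ and $\|R_\theta\|=o(M)$.*

*Proof.* (i) For $y\in\mathbb R^M$, let $\hat y(\omega)=\sum_jy_je^{i\omega^Tx_j}$. The integral of $|\hat y|^2$ over any period cell is $(2\pi/h)^d\|y\|^2$. On $[-\pi/h,\pi/h]^d$ we have $S_L\ge ch^{2a+d}$, so $K\succeq cI$. Also $P^{-1}\succeq\frac12\sigma_H^2I$.

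Fix an integer $j>b$. Let $y$ hold the coefficients of the $j$th difference along the first axis, starting at $x_i$ and pointing toward the farther face, with $y_i=1$. Then
$$y^TP^{-1}y\le C+Ch^{-2b}\int\min\{1,|h\omega|\}^{2j}|\omega|^{-2b-d}\,d\omega\le C .$$
Cauchy–Schwarz gives $1\le P_{ii}\,y^TP^{-1}y$, so $P_{ii}\ge c$.

(ii) The first bound is immediate. The variance of $\theta^Tx/\ell$ over the grid is $(1-J^{-2})/12\ge1/16$.

(iii) By Lemma A.1,
$$\operatorname{tr}R_\theta=h^{-2a}\int\|g_\omega(X)\|_P^2\,S_L\,d\omega\le CMh^{-2a}\int\min\{1,J^{-1}+h|\omega|\}^{2b+d}S_L\,d\omega .$$
The range $|\omega|\le1/\ell$ contributes at most $CM\ell^{-2a}J^{-\gamma}=o(M)$. After substituting $u=h\omega$, the rest contributes at most
$$CM\int\min\{1,|u|\}^{2b+d}|u|^{-2a-d}\,du .$$
This integral is finite because $\gamma>0$.

For the norm, fix $\iota\in(0,1)$ and split $S_L$ at $|\omega|=\iota/h$. The low frequencies contribute at most $(C\iota^\gamma+o(1))M$ to the trace. The suprema of the high-frequency part over the period cells sum to at most $C_\iota h^{2a+d}$, so its contribution to $K$ has norm at most $C_\iota$. Hence $\limsup\|R_\theta\|/M\le C\iota^\gamma$, and we let $\iota\to0$. ∎

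## Appendix B. Proofs of Theorems 3.1 and 3.2

**Reduction to the grid.** Write $\rho^*=r\theta^*$ with $\|\theta^*\|=1$, and put
$$D=D_{\theta^*},\quad R=R_{\theta^*},\quad G=DPD,\quad \varepsilon=\ell h^{a-b},\quad s=r\varepsilon .$$
Let $f=h^{-a}(f_L(x_i))_i\sim\mathcal N(0,K)$. Then $Y=sDf+\eta$, where $\eta\sim\mathcal N(0,P^{-1})$ is independent of $f$.

Put $V=\operatorname{diag}(\sigma_L^2h^{-2a}/m_i)$ and $V^\circ=\operatorname{diag}(V_i^\circ)$. Both are functions of $Y$, and $V\preceq vI$. The rescaled low-fidelity averages equal $f+V^{1/2}\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $(f,\eta)$. On the grid, the rescaled covariance and mean of $\Pi$ are
$$\Sigma=(K^{-1}+V^{-1})^{-1},\qquad \mu=f-e,$$
where
$$e=\Sigma q-B\xi,\qquad q=K^{-1}f,\qquad B=\Sigma V^{-1/2}.$$

We have $\Sigma=V-V(K+V)^{-1}V$ and $BB^T=\Sigma-\Sigma K^{-1}\Sigma$. Rounding gives $\|V-V^\circ\|\le v^2h^{2a}/\sigma_L^2$. Therefore
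$$BB^T\preceq\Sigma\preceq vI,\qquad \|\Sigma-V^\circ\|+\|BB^T-V^\circ\|\le Cv^2 . \tag{3}$$

High-fidelity replicates enter only through their averages. Indeed, if $E$ is the incidence matrix of queries and sites, then $E^TQ^{-1}=h^{-2b}PE^T/m_H$. For unit $\theta$, it follows that
$$\theta^T(A-\lambda I)\theta=\varepsilon^2\|D_\theta\mu\|_P^2,\qquad \theta^T(\bar A-A)\theta=\varepsilon^2\operatorname{tr}(D_\theta PD_\theta\Sigma),$$
$$\theta^TA(\hat\rho-\rho^*)=\varepsilon\,\mu^TD_\theta P(\eta+sDe)-\lambda\theta^T\rho^*. \tag{4}$$
In particular, with $u_1=\mu^TDP\eta$ and $u_2=\mu^TGe$,
$$\theta^{*T}U=\varepsilon u_1,\qquad \theta^{*T}A(\hat\rho-\rho^*)=\varepsilon(u_1+su_2)-\lambda r . \tag{5}$$

**Lemma B.1.** *Let $\gamma>0$, and let $v$ be smaller than a constant. Then w.h.p.*
$$c\varepsilon^2MI\preceq A-\lambda I\preceq\bar A-\lambda I\preceq C\varepsilon^2MI . \tag{6}$$
*The same holds on the two fixed designs. If also $ws\le1$ and $s^2M\to\infty$, then there are deterministic $c_1,c_2\in[c,C]$, which may vary with the parameters, such that Algorithm 1 satisfies, w.h.p.,*
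$$|u_1-c_1vw^2sM|\le Cv^2sM,\qquad |u_2+c_2vw^2s^2M|\le Cv^2M . \tag{7}$$

*Proof.* Put $p=DP\eta$, $\bar p=\mathbb E[p\mid Y]$ and $p'=Gf$. By Lemma A.2, the vectors $q,p,\bar p,\xi$ have covariance at most $CI$. The vectors $p'$ and $P^{1/2}D_\theta f$ have covariance of trace at most $CM$ and norm $o(M)$. By Chebyshev's inequality, each of these six vectors has squared norm at most $CM$ w.h.p.

**Information matrix.** Let $\mathcal A(y)$ be the $d\times d$ matrix of the quadratic form $\theta\mapsto\|D_\theta y\|_P^2$. Applying the preceding bound to the coordinate vectors gives $\mathcal A(f)\preceq CMI$ w.h.p.

Since $K\succeq cI$, we can write $f=f'+\sqrt c\,\zeta$, where $f'$ and $\zeta\sim\mathcal N(0,I)$ are independent centered Gaussian vectors. Lemma A.2 gives $\mathbb E\mathcal A(\zeta)\succeq cMI$. The entries of $\mathcal A(\zeta)$ have variance at most $CM$, and so do the centered cross terms between $f'$ and $\zeta$. As $\mathcal A(f')\succeq0$, we get $\mathcal A(f)\succeq cMI$ w.h.p.

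By (3), $\|e\|^2\le CvM$ w.h.p., and $\operatorname{tr}(D_\theta PD_\theta\Sigma)\le CvM$. For small $v$, the triangle inequality gives (6). This argument used only $V\preceq vI$, so it also covers the fixed designs.

**Leading terms.** Define
$$T_1=\sum_iV_i^\circ p_iq_i,\qquad T_2=\sum_iV_i^\circ(p_i'q_i-G_{ii}),\qquad \Delta=\Sigma-V^\circ .$$
Then
$$u_1=f^Tp+\xi^TB^Tp-T_1-q^T\Delta p .$$
The first two terms have second moment at most $CM$.

For the last term, we need a bound that retains the factor $s$. Let $\Gamma=\operatorname{Cov}Y$. Gaussian conditioning gives $\bar p=D\Gamma^{-1}Y$ and $\mathbb E[q\mid Y]=s\bar p$. Since $p$ and $q$ are independent, their cross-covariance given $Y$ is $-s\operatorname{Cov}\bar p$. As $\Delta$ is a function of $Y$,
$$\mathbb E[q^T\Delta p\mid Y]=s\big(\bar p^T\Delta\bar p-\operatorname{tr}(\Delta\operatorname{Cov}\bar p)\big).$$
By (3), this has absolute value at most $Cv^2sM$ w.h.p. By the Gaussian Poincaré inequality, the conditional variance is at most $C\,\mathbb E[\|p\|^2+\|q\|^2\mid Y]$, whose mean is at most $CM$. Since $\sqrt M=o(sM)$, we conclude that $|u_1+T_1|\le Cv^2sM$ w.h.p.

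Next, expand $u_2=p'^Te-e^TGe$ and condition on $(f,\eta)$. The terms linear in $\xi$, and the centered term quadratic in $\xi$, are $O_P(\sqrt M)$. Hence
$$u_2=p'^T\Sigma q-q^T\Sigma G\Sigma q-\operatorname{tr}(GBB^T)+O_P(\sqrt M).$$
By (3), $|u_2-T_2|\le Cv^2M$ w.h.p.

**Concentration.** For a function $T$ of three jointly Gaussian vectors $X_1,X_2,X_3$, the Poincaré inequality gives
$$\operatorname{Var}T\le3\sum_j\|\operatorname{Cov}X_j\|\;\mathbb E\|\nabla_{X_j}T\|^2 .$$
Apply it to $T_1(p,q,z)$ and $T_2(p',q,z)$. Each expected squared gradient is at most $C\sum_i(1+\mathbb Ep_i'^2)\le CM$. Moreover,
$$\|\operatorname{Cov}z\|\le Cw^2(1+s^2\|R\|),\qquad \|\operatorname{Cov}p'\|\le C\|R\| .$$
Thus
$$\operatorname{Var}T_1\le CM(1+s^2\|R\|)=o(s^2M^2),\qquad \operatorname{Var}T_2\le CM(1+\|R\|)=o(M^2).$$

**Means.** For centered, jointly Gaussian scalars $z,y,y'$, two integrations by parts give
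$$\mathbb E\big[e^{-z^2/2}(yy'-\mathbb Eyy')\big]=-(1+\operatorname{Var}z)^{-3/2}\operatorname{Cov}(z,y)\operatorname{Cov}(z,y').$$
Put $\tau_i=(PDKDP)_{ii}$ and $\pi_i=(1+w^2P_{ii}+w^2s^2\tau_i)^{-3/2}$. We have $\mathbb Ep_iq_i=0$, $\mathbb Ep_i'q_i=G_{ii}$, and
$$\operatorname{Cov}(z_i,q_i)=wsP_{ii}D_{ii},\quad \operatorname{Cov}(z_i,p_i)=wP_{ii}D_{ii},\quad \operatorname{Cov}(z_i,p_i')=ws\tau_iD_{ii}.$$
Hence $\mathbb ET_1=-c_1vw^2sM$ and $\mathbb ET_2=-c_2vw^2s^2M$, where
$$c_1=\frac1{2M}\sum_i\pi_iP_{ii}^2D_{ii}^2,\qquad c_2=\frac1{2M}\sum_i\pi_iP_{ii}D_{ii}^2\tau_i .$$

Since $\sum_i\tau_i\le C\operatorname{tr}R\le CM$, both numbers are at most $C$. By Lemma A.2(ii), at least $M/(32d)$ indices have $D_{ii}^2\ge1/32$. By Markov's inequality, at least half of these have $\tau_i\le C$, and therefore $\pi_i\ge c$. Finally, $K\succeq cI$ gives $\tau_i\ge cP_{ii}^2D_{ii}^2$. Thus $c_1,c_2\ge c$, and (7) follows. ∎

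From now on, constants may also depend on $\ell$, $v$ and $r_0$. Algorithm 1 and the two fixed designs use at most $CJ^{2a+d}$ low-fidelity and $CJ^{2b+d}$ high-fidelity queries. We may therefore take $J\asymp N$, so that
$$\varepsilon^2M\asymp N^\gamma,\qquad \min\{1,\varepsilon^2\}M\asymp N^\kappa .$$

**Proof of Theorem 3.1.** If $a\ge b$, take $w=1$. Then $s\le\ell$, and (7) gives
$$u_1+su_2\ge vsM(c_1-\ell^2c_2-Cv).$$
The constants in Lemma B.1 do not depend on $\ell$ or $v$. Choosing both small bounds the bracket below by a positive constant.

If $a<b$, take $\ell=1$ and $w=1/\varepsilon\to0$. Then $ws=r$, and
$$u_1+su_2\le-vsM\big(r_0^2c_2-Cv-o(1)\big).$$
Again, choose $v$ small.

In both cases, $\varepsilon|u_1+su_2|\ge c\varepsilon^2M$ w.h.p. Since $\varepsilon^2M\to\infty$, equations (5) and (6) prove (i).

On a fixed design, $\mu$, $e$ and $\eta$ are independent, with $\operatorname{Cov}\mu\preceq K$ and $\operatorname{Cov}e\preceq vI$. The first term on the right of (4) therefore has second moment at most $C\varepsilon^2(1+s^2)M$. By (6),
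$$\|\hat\rho-\rho^*\|=O_P\Big(\frac{1+s}{\varepsilon\sqrt M}+\frac1{\varepsilon^2M}\Big)=O_P(N^{-\kappa/2}).\qquad∎$$

**Proof of Theorem 3.2.** Take $\ell=w=1$, $v$ small, and $r=\min\{1,1/\varepsilon\}$. Then $s=\min\{1,\varepsilon\}$. By (5) and (7), $\theta^{*T}U\ge c_0r\varepsilon^2M$ w.h.p. for a constant $c_0>0$. Neither this event nor (6) depends on $\lambda$.

If $\lambda\le c_0\varepsilon^2M/2$, Cauchy–Schwarz gives
$$\bar Z^2\ge\frac{(\theta^{*T}U-\lambda r)^2}{\theta^{*T}\bar A\theta^*}\ge cs^2M\ge c'N^\kappa .$$
For larger $\lambda$, make no queries and take $\|\rho^*\|=1$. Then $\bar Z^2=\lambda\ge c'N^\kappa$.

For fixed $\lambda$, the first case eventually applies, and (6) shows that the right side of (1) is $O(\sqrt{\log N})$. Its coverage therefore tends to zero. ∎

## Appendix C. Proof of Theorem 3.3

Rescale the lengthscale to one. This changes only constants and the side of the cube. The RKHS $\mathcal H$ has orthonormal basis $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, graded by the degree $|\beta|$. Multiplication by a coordinate has norm at most $\sqrt{j+1}$ on degrees at most $j$. Write $f_L(x)=W_L(k(\cdot,x))$ and $f_\delta(x)=W_\delta(k(\cdot,x))$, where $W_L$ and $W_\delta$ are independent isonormal processes on $\mathcal H$.

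Put $p=m^3$ and $\rho^*=(p^{-1/2},0,\dots,0)$. For $1\le i\le m$, let
$$\omega_i=(\cos\tfrac im,\sin\tfrac im,0,\dots,0),\qquad \phi_{ij}(x)=e^{-|x|^2/2}(\omega_i^Tx)^j/\sqrt{j!}\,.$$
Then
$$\langle\phi_{ij},\phi_{i'j'}\rangle=1_{\{j=j'\}}(\omega_i^T\omega_{i'})^j,\qquad k(\cdot,t\omega_i)=e^{-t^2/2}\sum_j\frac{t^j}{\sqrt{j!}}\phi_{ij}.$$
Let $\xi_{ij}=W_L(\phi_{ij})$ and $\zeta_{ij}=W_\delta(\phi_{i,j+1})$. The Taylor coefficients of $f_H$ along $\omega_i$ determine
$$y_{ij}=s_{ij}\xi_{ij}+\zeta_{ij},\qquad s_{ij}=\cos(i/m)\sqrt{(j+1)/p}\,.$$

For $p\le j<2p$, we have $s_{ij}\in[1/2,\sqrt2]$, and correlations between different rays are at most $e^{-m/2}$. The array $(\xi_{ij},\zeta_{ij})_{i\le m,\;p\le j<2p}$ has dimension polynomial in $m$. Its total variation distance from an independent standard normal array therefore tends to zero.

**Selection of rays.** Let $S_i=\sqrt p\sum_{p\le j<2p}s_{ij}\xi_{ij}\zeta_{ij}$. Its conditional mean given $(y_{ij})_j$ is
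$$\bar S_i=\sqrt p\sum_{p\le j<2p}\frac{s_{ij}^2\,(y_{ij}^2-1-s_{ij}^2)}{(1+s_{ij}^2)^2}.$$
Select $I=\{i:\bar S_i>0\}$. The variable $\bar S_i$ is centered, with second moment of order $p^2$ and fourth moment $O(p^4)$. Hölder's inequality gives
$$\mathbb E[S_i1_{\{i\in I\}}]=\tfrac12\mathbb E|\bar S_i|\ge cp .$$
Also $\mathbb ES_i^2\le Cp^2$. Chebyshev's inequality for the independent array then gives $\sum_{i\in I}S_i\ge cmp$ w.h.p.

**An idealized experiment.** Put $p_i=2p$ for $i\in I$ and $p_i=p$ otherwise. Let $\mu_I$ be the element of $\mathcal V_I=\operatorname{span}\{\phi_{ij}:j<p_i\}$ that satisfies $\langle\mu_I,\phi_{ij}\rangle=\xi_{ij}$ for all $j<p_i$.

The squared norm of $\mu_I$ is at most its value when every ray is selected. That value is chi-squared with at most $2mp$ degrees of freedom. Hence, w.h.p.,
$$\sum_{l=1}^d\|x_l\mu_I\|^2\le Cmp^2. \tag{8}$$

The part of $\mu_I$ of degree below $p$ does not depend on $I$ and is independent of $W_\delta$. It contributes $O_P(\sqrt m\,p)$ to $W_\delta(x_1\mu_I)$. In the remaining degrees, the Gram matrices are exponentially close to the identity. That part of $\mu_I$ therefore equals $\sum_{i\in I}\sum_{p\le j<2p}\xi_{ij}\phi_{ij}$, up to coefficients that are exponentially small in $m$ w.h.p.

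Splitting $x_1$ into components along and across $\omega_i$ gives
$$x_1\phi_{ij}=\sqrt p\,s_{ij}\phi_{i,j+1}+\chi_{ij},\qquad \|\chi_{ij}\|\le1 .$$
For each $i$, the sum $\sum_{p\le j<2p}\xi_{ij}W_\delta(\chi_{ij})$ has second moment at most $p$. Consequently, w.h.p.,
$$W_\delta(x_1\mu_I)=\sum_{i\in I}S_i+O_P(\sqrt m\,p+m\sqrt p)\ge cmp . \tag{9}$$

**Approximation by a finite policy.** Fix $m$ and a deterministic set $I$. Query $f_L$ at $t\omega_i,2t\omega_i,\dots,p_it\omega_i$, replicating so that the averages on ray $i$ have noise standard deviation $\varsigma_i\asymp t^{p_i-1/2}$. Let $t\to0$.

We have $\hat\mu_L=\sum_xc_xk(\cdot,x)$, with $\operatorname{Var}c_x\le\varsigma_i^{-2}$ on ray $i$. Each of these kernel sections is within $O(t^{p_i})=o(\varsigma_i)$ of $\mathcal V_I$ in the norm $\|g\|+\sum_l\|x_lg\|$. So the distance from $\hat\mu_L$ to $\mathcal V_I$ in this norm tends to zero in probability.

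Since $\varsigma_i=o(t^{p_i-1})$, polynomial interpolation estimates each $\xi_{ij}$ with $j<p_i$ consistently. Hence
$$\langle\hat\mu_L,\phi_{ij}\rangle=\mathbb E[\xi_{ij}\mid\text{data}]\to\xi_{ij}.$$
It follows that $\hat\mu_L\to\mu_I$ in the same norm. There are finitely many sets $I$, so the convergence also holds for a random $I$.

Now fix a small $t$. Take the first round to be a high-fidelity grid that becomes dense, with increasing replication. These data estimate the $y_{ij}$ consistently, and so recover $I$ with probability tending to one. For each $g\in\mathcal H$,
$$g(X_H)^TQ^{-1}\eta_H=\mathbb E[W_\delta(g)\mid\eta_H]\to W_\delta(g)\quad\text{in }L^2,$$
because kernel sections at points of the cube have dense span in $\mathcal H$. The function $x_1\hat\mu_L$ lies in a fixed finite-dimensional space, so this convergence applies to it as well. Moreover, $\|g(X_H)\|_{Q^{-1}}\le\|g\|$ by (2).

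For each $m$, we can therefore choose a finite policy so that (8) and (9) give $\|A\|\le Cmp^2=Cm^7$ and $U_1\ge cmp$ w.h.p. Then $Z^2\ge(U_1-\lambda)^2/A_{11}\ge cm$. ∎

## Appendix D. Proof of Theorem 3.4

Define
$$\mathcal L(g,\theta;y)=\exp\big(\theta^TF[g]^TQ^{-1}y-\tfrac12\|F[g]\theta\|_{Q^{-1}}^2\big).$$
Condition on $f_L$. The history then depends on $f_\delta$ only through earlier entries of $\eta_H$, so each new entry has its usual Gaussian predictive law. For fixed $(g,\theta)$, the process $\mathcal L(g,\theta;\eta_H)$ is the likelihood ratio for adding the mean $(\theta^Tx)g(x)$. It is thus a nonnegative martingale with mean one.

Mix over $g\sim\Pi_0=\mathcal{GP}(0,k_L)$ and $\theta\sim\varpi=\mathcal N(0,\lambda^{-1}I)$. By Ville's inequality, the mixture stays below $1/\delta$ at all rounds with probability at least $1-\delta$. For every realization, Jensen's inequality gives
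$$\int\mathcal L(g,\theta;\eta_H)\,\Pi_0(dg)\ge\exp\big(\theta^TU-\tfrac12\theta^T(\bar A-\lambda I)\theta-\mathrm{KL}(\Pi\|\Pi_0)\big).$$
Integrating over $\theta$ yields
$$\|U\|_{\bar A^{-1}}^2\le2\,\mathrm{KL}(\Pi\|\Pi_0)+\log\det(\bar A/\lambda)+2\log(1/\delta).$$
The formula for the divergence between Gaussian laws gives
$$2\,\mathrm{KL}(\Pi\|\Pi_0)=\Psi-\operatorname{tr}\big(K_L(K_L+\sigma_L^2I)^{-1}\big)\le\Psi .$$
Finally, $\|\lambda\rho^*\|_{\bar A^{-1}}\le\sqrt\lambda$. ∎

## Appendix E. Proof of Theorem 3.5

Here $\ell=1$. Constants may depend on $\delta$ and $\lambda_0$, and we split $\delta$ among the finitely many events used below.

**Lemma E.1.** *Let $k$ have smoothness $\nu$, fix $\sigma>0$, and put $\Omega=m^{1/(2\nu+d)}$. With the supremum taken over designs of at most $m$ points,*
$$\mathbb E\sup_X\|(\psi f_L)(X)\|^2_{(K_X+\sigma^2I)^{-1}}\le C\Omega^{(d+2\nu-2a)_+}\log(2m).$$

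*Proof.* Split $f_L=f_0+f_1$ into frequencies below and above $\Omega$, and take $g=\chi\psi f_0$ in (2). By Lemma A.1,
$$\mathbb E\|g\|_k^2=\int_{|\omega|\le\Omega}\|g_\omega\|_k^2\,S_L\,d\omega\le C\int_{|\omega|\le\Omega}(1+|\omega|)^{2\nu-2a}\,d\omega .$$
The process $\Omega^af_1(x/\Omega)$ has bounded variance, and its increments have variance at most $C|x-x'|^{\min\{a,1\}}$. Dudley's bound on $[0,\Omega]^d$ and Gaussian concentration give
$$m\,\mathbb E\|f_1\|_\infty^2\le C\Omega^{d+2\nu-2a}\log(2\Omega).$$
Adding the two bounds proves the lemma. ∎

If $\nu=b$ and $\gamma<0$, the first integral is finite for $\Omega=\infty$. This proves the RKHS membership used in Section 3.5.

**Bound in terms of $n_L$.** By Lemma A.1, every design satisfies
$$\operatorname{tr}\big(K_L(K_L+tI)^{-1}\big)\le C\int\min\{(1+|\omega|)^{2a+d},n_L/t\}\,S_L\,d\omega\le C(n_L/t)^{d/(2a+d)}.$$
Integrating against $dt/t$ over $t\ge\sigma_L^2$ gives the known information gain rate (see Janz et al., 2026):
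$$\log\det(I+\sigma_L^{-2}K_L)\le CN_L^d . \tag{10}$$

Let $X_L$ and $\epsilon_L$ be the low-fidelity inputs and noise. Then
$$\|\hat\mu_L\|_{k_L}^2\le2\|f_L(X_L)\|^2_{(K_L+\sigma_L^2I)^{-1}}+2\Theta,\qquad \Theta=\sigma_L^{-2}\epsilon_L^TK_L(K_L+\sigma_L^2I)^{-1}\epsilon_L .$$
The quantity $\det(I+\sigma_L^{-2}K_L)^{-1/2}e^{\Theta/2}$ has mean one. Indeed, it is the $\Pi_0$-mixture of the likelihood ratios for adding a mean $g$ to the noise. Markov's inequality, Lemma E.1 and (10) therefore give $\Psi\le CN_L^d\log n$ with the required probability.

On this event, $\operatorname{tr}(\bar A-\lambda I)\le Cn_H(1+\|\hat\mu_L\|_{k_L}^2)$ is polynomial in $n$, so $\log\det(\bar A/\lambda)\le C\log n$. Theorem 3.4 now gives $\bar Z^2\le C(\lambda+N_L^d\log n)$.

**Bound in terms of $n_H$.** Let $\mathbb P$ be the joint law of $f_L$ and the history. Let $\mathbb P_0$ be the same law under the zero link, with the same policy. With $\mathcal S=\|F^*\rho^*\|_{Q^{-1}}^2$,
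$$\frac{d\mathbb P}{d\mathbb P_0}=\mathcal L(f_L,\rho^*;Y_H)=e^{\mathcal S}\mathcal L(f_L,\rho^*;\eta_H).$$
Under $\mathbb P_0$, the high-fidelity likelihood does not involve $f_L$, so $\Pi$ is the true posterior of $f_L$. By the martingale property in Appendix D, the variable
$$\mathcal E=\iint\mathcal L(g,\theta;Y_H)\,\Pi(dg)\,\varpi(d\theta)$$
has $\mathbb P_0$-mean one.

Thus $\mathcal E\,d\mathbb P_0/d\mathbb P$ and $\mathcal L(f_L,\rho^*;\eta_H)$ both have $\mathbb P$-mean one. Two applications of Markov's inequality give $\mathcal E\le Ce^{\mathcal S}$ with the required probability. Jensen's inequality and integration over $\theta$ then yield
$$\|F^TQ^{-1}Y_H\|_{\bar A^{-1}}^2\le2\mathcal S+\log\det(\bar A/\lambda)+C .$$
Since $F^TQ^{-1}F\preceq\bar A$, we also have $\|F^TQ^{-1}F^*\rho^*\|_{\bar A^{-1}}^2\le\mathcal S$. The vector $U$ is the difference of these two vectors. Lemma E.1 and Markov's inequality give $\mathcal S\le CN_H^{\gamma_+}\log n$. Hence $\bar Z^2\le C(\lambda+N_H^{\gamma_+}\log n)$.

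**From $\bar A$ to $A$.** The matrix $\Sigma_H$ is dominated by the prior covariance. For every design, Lemma A.1 therefore gives
$$\operatorname{tr}(\bar A-A)\le C\int\min\{(1+|\omega|)^{2b+d},n_H\}\,S_L\,d\omega\le CN_H^{\gamma_+}\log n .$$
As $A\succeq\lambda I$, we get $\bar A\preceq(1+C\lambda^{-1}N_H^{\gamma_+}\log n)A$. This proves the second inequality of the theorem. ∎

**The FGP-UCB fidelity rule.** After a fixed initialization, this rule queries $f_L$ only when $\beta_t\hat\sigma_L^2(x_t)>\tau_L^2$, where $\hat\sigma_L^2$ is the variance under $\Pi$ and $\tau_L$ is the threshold. Each such query up to round $T$ raises the left side of (10) by at least $c/\beta_T$. The number $m$ of these queries therefore satisfies $m\le C\beta_T\,m^{d/(2a+d)}$. We may thus take $N_L^d\le C\beta_T^{d/(2a)}$, and Theorem 3.5 gives the bound stated in Section 3.5.
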